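# Distributed Optimization with Layered Local Stepsizes: A Near-Optimal Rate Independent of the Agents' Scales

Claude

*Autonomous unpublished manuscript*

Abstract— **Local stepsizes are meant to free distributed optimization from the global Lipschitz constant, yet existing guarantees of exact convergence still degrade with the global condition number $\kappa_g$. We determine how much local stepsizes can gain on a fixed undirected graph. Each local objective is assumed smooth, strongly convex on an unknown subspace, and constant along its orthogonal complement, and the sum is assumed strongly convex. We define a balanced condition number $\kappa_b$ that does not change when the local objectives are multiplied by arbitrary positive weights. A layered gradient-tracking algorithm reaches accuracy $\varepsilon$ in $\tilde O(\Delta\kappa_b\log(1/\varepsilon))$ rounds, where $\Delta$ is the diameter, plus a transient that is also bounded independently of the weights. Its messages carry one vector per distinct stepsize. For linear-span methods we prove a lower bound $\Omega(\Delta\min\{\sqrt{\kappa_g},\kappa_b\}\log(1/\varepsilon))$ on every graph with at least three agents, in the range $48\le\kappa_b\le\kappa_g/2$. Up to a logarithmic factor, the classical $\sqrt{\kappa_g}$ law therefore holds until $\kappa_g\approx\kappa_b^2$, and the cost then stops growing. With agent labels and local function values, the same linear rate is attained over gossip, up to logarithmic factors, without knowing any constant of the objectives or the graph.**

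## I. INTRODUCTION

A network of $m\ge2$ agents seeks the minimizer $x^*$ of

$$f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad x\in\mathbb R^n,\tag{1}$$

where only agent $i$ can evaluate $f_i$.

Chen and Wang [1] proposed that each agent in gradient tracking set its own stepsize, using a variant of the secant rule of [2]. Besides avoiding manual tuning, they suggested that this could be faster, since the stepsizes need not respect the global Lipschitz constant. Their guarantee is convergence to a neighborhood of $x^*$. It leaves open whether local stepsizes can give exact convergence at a rate that escapes the global constants.

Later results do not give such a rate. The per-agent rule in [3] converges exactly when a common safety factor exceeds a threshold set by global constants. The parameter-free methods in [4], [5] coordinate the stepsizes by min-consensus. The analysis in [6] shows a finite-horizon advantage of the stepsizes $1/L_i$ over gradient descent, but the algorithm returns to a common stepsize to remove its bias. With full tuning, the benchmark is $\sqrt{\kappa_g}\log(1/\varepsilon)$ iterations times a network factor [7], [8], where $\kappa_g$ is the condition number of $f$. This is unbounded when agents with very different scales observe different directions of $x$.

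In this paper, we answer the question for local objectives that are strongly convex in the directions they observe and constant in the others. They need not be quadratic or share a minimizer, and their subspaces may overlap arbitrarily. We prove three results in terms of a scale-invariant quantity $\kappa_b$, defined in (3).

1. An algorithm converges exactly, with a round complexity nearly linear in $\kappa_b$ and bounded uniformly over all rescalings of the $f_i$ (Theorem 1). For fixed $m$ and $\kappa_b$, its advantage over the $\sqrt{\kappa_g}$ bound is unbounded.
2. Among linear-span methods, the optimal dependence on conditioning is $\min\{\sqrt{\kappa_g},\kappa_b\}$ up to one logarithm, for $m\ge3$ and $48\le\kappa_b\le\kappa_g/2$ (Theorem 2 and Corollary 1).
3. The stepsizes and all other parameters can be automated at a polylogarithmic cost in the linear rate, if agents have distinct labels and can evaluate their own function values (Theorem 3).

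The closest work on multiple scales is [9], which treats terms acting on mutually orthogonal subspaces. There, access to the separate terms decouples the problem. Weight-independent bounds for linear least squares go back to Stewart [10] and Todd [11], and layering by weight appears in [12], [13]. The iterative method in [13] controls rounding errors independently of the weights. Our preconditioner has the additive multilevel form of [14], and our basic iteration is accelerated gradient tracking with repeated mixing, as in [8]. The lower bound uses the chain technique of [7], [15], [16]. Its product structure is related to the bound for affine constraints in [17], which corresponds to two infinitely separated scales. The main new step is a lifting in which an agent's loss is never evaluated on the steps reserved for agents with larger stepsizes.

Notation: We write $\mathcal D_g(x',x)=g(x')-g(x)-\langle\nabla g(x),x'-x\rangle$. The smallest positive eigenvalue of a matrix is $\lambda^+$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\tilde O$ hides logarithms of $m$ and $\kappa_b$.

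## II. PROBLEM STATEMENT

The agents communicate in synchronous rounds on a connected undirected graph of diameter $\Delta$.

*Assumption 1:* The weight matrix $W$ is symmetric, doubly stochastic, and supported on the graph, with $\rho=\|W-\frac1m\mathbf 1\mathbf 1^T\|<1$.

*Assumption 2:* Each $\nabla f_i$ is $L_i$-Lipschitz. There are matrices $B_i\succeq0$ with $\sum_iB_i\succ0$ such that, for all $x$,

$$\mathcal D_{f_i}(x+v,x)\ge\tfrac12v^TB_iv\quad\forall v,\qquad f_i(x+v)=f_i(x)\quad\forall v\in\ker B_i.\tag{2}$$

The algorithms never use $B_i$. Assumption 2 covers losses $g_i(A_ix)$ with $g_i$ smooth and strongly convex. The setting of [1] is $B_i=\mu_iI$. By (2), $\nabla f_i$ is orthogonal to $\ker B_i$ and invariant under shifts in $\ker B_i$. Agents with $B_i\neq0$ form the active set $\mathcal A$. The others have constant objectives.

We define the *balanced condition number* and the initial scale by

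$$\kappa_b=\max_{\emptyset\ne S\subseteq\mathcal A}\frac{|S|}{\lambda^+\big(\sum_{i\in S}B_i/L_i\big)},\qquad r_0=\max_{i\in\mathcal A}\frac{\|\nabla f_i(0)\|}{L_i}.\tag{3}$$

Thus $\kappa_b$ bounds the condition number of any average of the normalized losses $f_i/L_i$, on the directions that this average observes. Neither quantity changes if each $f_i$ is multiplied by its own positive weight. An output is *$\varepsilon$-accurate* if $\max_i\|x_i-x^*\|\le\varepsilon r_0$. With $R=\max_{i,j\in\mathcal A}L_i/L_j$, we put

$$\ell(\varepsilon)=\log(1/\varepsilon)+\min\{m\log(m\kappa_b),\ \log(m\kappa_bR)\},\qquad 0<\varepsilon<1.$$

## III. DISTRIBUTED LAYERED-STEPSIZE ALGORITHM

Let $\Pi$ be the orthogonal projector onto a subspace $C$, and write $z^\perp=z-\Pi z$. A possibly nonlinear map $\mathcal M$ is a *$\delta$-mixer* for $C$ if

$$\Pi\mathcal M(z)=\Pi z,\qquad\|\mathcal M(z)^\perp\|\le\delta\|z^\perp\|\quad\text{for all }z.$$

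Given $\kappa\ge\kappa_b$, we set

$$a=\frac1{2\sqrt\kappa},\quad\beta=\frac{1-a}{1+a},\quad\Lambda=m^3,\quad\delta=\frac{a^2}{100\Lambda^2},\quad T_{\rm in}=\Big\lceil\frac8a\ln\frac{54\Lambda^2}{a\delta}\Big\rceil.$$

We use the following routine at two nested levels.

**Algorithm 1** Accelerated tracking, $\mathrm{AT}(\mathcal G,\mathcal M,z_0,T)$

1. Set $x_0=u_0=z_0$ and $y_0=\mathcal G(z_0)$.
2. For $t=0,\dots,T-1$:
   - $x_{t+1}=\mathcal M(u_t-y_t)$
   - $u_{t+1}=\mathcal M(x_{t+1}+\beta(x_{t+1}-x_t))$
   - $y_{t+1}=\mathcal M(y_t+\mathcal G(u_{t+1})-\mathcal G(u_t))$
3. Return $u_T$.

*Averaging.* Let $\mathcal M_0$ be a $\delta$-mixer for the consensus subspace that takes $J$ rounds. Exact averaging on a breadth-first tree gives $J=2\Delta$. Alternatively, take $\hat\rho\in(0,1)$ with $\hat\rho\ge\rho$, and apply $\mathsf T_J(W/\hat\rho)/\mathsf T_J(1/\hat\rho)$, where $\mathsf T_J$ is the Chebyshev polynomial. Since $\mathsf T_J(1/\hat\rho)\ge\frac12e^{J\sqrt{1-\hat\rho}}$, the choice $J=\lceil\ln(2/\delta)/\sqrt{1-\hat\rho}\rceil$ suffices. This matrix has no zero entry because $\delta<1/m$, so $J\ge\Delta$ in both cases.

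*Tiers.* Each active agent takes as $\eta_i$ the largest power of two not exceeding $1/L_i$. These scalars are flooded once. Let $\eta^{(1)}<\dots<\eta^{(K)}$ be their distinct values, so that $K\le\min\{m,2+\log_2R\}$. Define the tier $k(i)$ by $\eta_i=\eta^{(k(i))}$, with $k(i)=0$ for inactive agents. All agents compute

$$S_k=\{i\in\mathcal A:k(i)\le k\},\quad c_k=\frac{|S_k|}{m\eta^{(k)}},\quad h_k=\Big(\sum_{j\ge k}c_j\Big)^{-1},\quad d_k=h_k-h_{k-1},$$

with $h_0=0$. Let $V_k=\bigcap_{i\in S_k}\ker B_i$ be the directions that the first $k$ tiers do not observe. Then $\mathbb R^n=V_0\supseteq\dots\supseteq V_K=\{0\}$. We denote the projector onto $V_k$ by $P_k$.

*Layers.* Agent $i$ stores its estimate as a sum of $K$ layers $z_{i,1},\dots,z_{i,K}$. Layer $k$ receives the stepsize increment $d_k$ and is meant to lie in $V_{k-1}$. The excess of a large stepsize over a small one is thus spent only in directions that the agent with the small stepsize does not observe. The subspaces are unknown, so this constraint is enforced through gradients.

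**Algorithm 2** Layered local stepsizes

1. For $1\le k<K$, define $\mathcal M_k(v)=\mathrm{AT}(\mathcal G_k,\mathcal M_0,v,T_{\rm in})$, where
$$[\mathcal G_k(v)]_i=\frac{m\eta_i}{|S_k|}\big(\nabla f_i(v_i)-\nabla f_i(0)\big)\ \text{ if }i\in S_k,\qquad0\ \text{ otherwise}.$$
2. Let $\mathcal M$ apply $\mathcal M_{k-1}$ to layer $k$, for all $k$ in parallel. Let
$$[\mathcal G(z)]_{i,k}=d_k\nabla f_i\Big(\sum_{j\le k(i)}z_{i,j}\Big)\ \text{ if }k\le k(i),\qquad0\ \text{ otherwise}.$$
3. Compute $u=\mathrm{AT}(\mathcal G,\mathcal M,0,T)$. Agent $i$ outputs $x_i=\sum_{k=1}^Ku_{i,k}$.

Each outer iteration takes at most $9JT_{\rm in}$ rounds, with at most $K$ vectors per message.

*Automation.* In Algorithm 3, $\hat L_i$ is the largest value of

$$\frac{\|\nabla f_i(p)-\nabla f_i(q)\|^2}{2\mathcal D_{f_i}(p,q)}\tag{4}$$

over all pairs of points evaluated so far by agent $i$ with $\mathcal D_{f_i}(p,q)>0$. The *residual* of a run of Algorithm 2 with final state $(u,y)$ is the largest of:

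- $\|y_{i,k}\|$, over all $i,k$;
- $\|u_{i,k}-u_{j,k}\|$, over all $k$ and all neighbors $i,j$;
- $\eta_i\|\nabla f_i(u_{i,k})-\nabla f_i(0)\|$, over $i\in\mathcal A$ and $k>k(i)$.

**Algorithm 3** Automated layered stepsizes

1. Learn $m$ and $\Delta$ by flooding labels and then eccentricities. Each agent evaluates $f_i$ and $\nabla f_i$ at $0$ and at a Gaussian point $\xi_i$, and declares itself active if $\mathcal D_{f_i}(\xi_i,0)>0$. Set $b=\Delta$.
2. Repeat the following epoch.
   - Let $\eta_i$ be the largest power of two not exceeding $1/(6\hat L_i)$. Flood these values.
   - For all positive integers $j,l$, run Algorithm 2 with these stepsizes, $\kappa=2^j$, and $\hat\rho=1-2^{-l}$. Use the largest $T$ with $9JT_{\rm in}T\le b/(jl)^2$, and skip the run if $T=0$.
   - Flood the residuals. Keep the output with the smallest residual among all runs so far.
   - Update each $\hat L_i$ and flood any resulting change of $\eta_i$. If there is none, double $b$.

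## IV. MAIN RESULTS

### A. Convergence Independent of the Scales

Suppose that $\Pi\mathcal M=\Pi$ and that $\Pi\mathcal G$ takes values in a subspace $C_1\subseteq C$. Then, for any parameters, induction in Algorithm 1 gives

$$\Pi y_t=\Pi\mathcal G(u_t),\qquad\Pi x_t,\ \Pi u_t\in X:=\Pi z_0+C_1.\tag{5}$$

*Lemma 1:* On a Euclidean space, let $\mathcal M$ be a $\delta$-mixer for $C$, and let $\mathcal G$ be $\Lambda$-Lipschitz with $\Pi\mathcal G$ taking values in $C_1$. Suppose that a $1$-smooth, $a^2$-strongly convex function $\phi$ on $X$, with minimizer $z^*$, satisfies

$$\|\Pi\mathcal G(z)-\nabla\phi(z)\|\le\tfrac{a^2}8\|z-z^*\|\qquad\forall z\in X.\tag{6}$$

Then

$$\|z-z^*\|\le2a^{-2}\|\Pi\mathcal G(z)\|\qquad\forall z\in X,\tag{7}$$

$$\|u_t-z^*\|+\|y_t\|\le\frac{27\Lambda}{a}e^{-at/8}\big(\|z_0-z^*\|+\|\mathcal G(z_0)\|\big).\tag{8}$$

*Proof:* Inequality (7) follows from (6) and $\|\nabla\phi(z)\|\ge a^2\|z-z^*\|$.

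For (8), write bars for images under $\Pi$, and define

$$s_t=\bar u_t+\frac{\bar u_t-\bar x_t}a,\qquad\Psi(x,s)=\phi(x)-\phi(z^*)+\frac{a^2}2\|s-z^*\|^2,$$

$$A_t=\Psi(\bar x_t,s_t)^{1/2},\qquad\nu_t=\|x_t^\perp\|+\|u_t^\perp\|+\|y_t^\perp\|.$$

The point $\bar u_t$ is a convex combination of $\bar x_t$ and $s_t$, so $\|\bar u_t-z^*\|\le\sqrt2A_t/a$. Put $g=\nabla\phi(\bar u_t)$. By (5) and (6), $\bar y_t=g+e_t$ with $e_t\in C_1$ and

$$\|e_t\|\le\Lambda\nu_t+aA_t/4.$$

The updates give $\bar x_{t+1}=x^+-e_t$ and $s_{t+1}=s^+-e_t/a$, where

$$x^+=\bar u_t-g,\qquad s^+=(1-a)s_t+a\bar u_t-g/a.$$

We recall Nesterov's estimate [15], placing the origin at $z^*$. Using $a((1-a)s_t+a\bar u_t)=(1-a)(\bar u_t-\bar x_t)+a\bar u_t$, we have

$$\frac{a^2}2\|s^+\|^2\le(1-a)\frac{a^2}2\|s_t\|^2+\frac{a^3}2\|\bar u_t\|^2-\langle g,(1-a)(\bar u_t-\bar x_t)+a\bar u_t\rangle+\frac12\|g\|^2.$$

Add $\phi(x^+)\le\phi(\bar u_t)-\frac12\|g\|^2$. Then apply convexity between $\bar u_t$ and $\bar x_t$ with weight $1-a$, and strong convexity between $\bar u_t$ and $z^*$ with weight $a$. This yields $\Psi(x^+,s^+)\le(1-a)A_t^2$.

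Since $\|\nabla\phi\|^2\le2(\phi-\phi(z^*))$, the function $(\phi-\phi(z^*))^{1/2}$ is $2^{-1/2}$-Lipschitz. Hence

$$A_{t+1}\le\sqrt{1-a}\,A_t+\|e_t\|\le(1-a/4)A_t+\Lambda\nu_t.\tag{9}$$

The mixer property gives $\|x_{t+1}^\perp\|\le\delta\nu_t$ and $\|u_{t+1}^\perp\|\le2\delta\nu_t$. With (9), it follows that

$$\|u_{t+1}-u_t\|\le2\nu_t+\frac{\sqrt2}a(A_{t+1}+A_t)\le\frac{3A_t+4\Lambda\nu_t}a.$$

Also $\|y_{t+1}^\perp\|\le\delta(\nu_t+\Lambda\|u_{t+1}-u_t\|)$. Therefore

$$\nu_{t+1}\le\frac\delta a\big(3\Lambda A_t+8\Lambda^2\nu_t\big).\tag{10}$$

For $\Phi_t=A_t+4\Lambda\nu_t$, inequalities (9) and (10) give

$$\Phi_{t+1}\le(1-a/8)A_t+2\Lambda\nu_t\le(1-a/8)\Phi_t.$$

Finally, $\Phi_0\le9\Lambda(\|z_0-z^*\|+\|\mathcal G(z_0)\|)$, and

$$\|u_t-z^*\|+\|y_t\|\le2\sqrt2A_t/a+\nu_t+\|e_t\|\le3\Phi_t/a.$$

This proves (8). ■

Because $\eta_i>1/(2L_i)$, definition (3) implies

$$\frac1{|S_k|}\sum_{i\in S_k}\eta_iB_i\succeq2a^2(I-P_k).\tag{11}$$

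*Lemma 2:* The map $\mathcal M_k$ is a $\delta$-mixer for $\mathbf 1\otimes V_k$. It preserves the projection onto this subspace even if $\kappa$, $\hat\rho$, or the stepsizes are chosen incorrectly.

*Proof:* Use the norm $(\frac1m\sum_i\|v_i\|^2)^{1/2}$, the consensus subspace $C$, and $C_1=\mathbf 1\otimes V_k^\perp$. The map $\Pi\mathcal G_k$ takes values in $C_1$, so (5) gives the second claim.

The map $\mathcal G_k$ is $m$-Lipschitz. On $X$, the map $\Pi\mathcal G_k$ is the gradient of

$$\phi(\mathbf 1\otimes v)=\frac1{|S_k|}\sum_{i\in S_k}\eta_i\mathcal D_{f_i}(v,0).$$

This function is $1$-smooth, and it is $a^2$-strongly convex on $X$ by (11). Its minimizer $z^*$ is the projection of $z_0$ onto $\mathbf 1\otimes V_k$, and $\mathcal G_k(z^*)=0$. By (8),

$$\|\mathcal M_k(z_0)-z^*\|\le\frac{54\Lambda^2}ae^{-aT_{\rm in}/8}\|z_0-z^*\|\le\delta\|z_0-z^*\|.\qquad■$$

The projectors $E_l=P_{l-1}-P_l$ are mutually orthogonal and sum to $I$. Define

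$$H=\sum_kd_kP_{k-1}=\sum_lh_lE_l,\qquad\text{so that}\qquad H^{-1}=\sum_kc_k(I-P_k).$$

The definitions, together with $1/h_1\le2/\eta^{(1)}$, give

$$\frac1m\sum_{i:k(i)=k}L_i\le c_k,\qquad L_ih_{k(i)}\le m,\qquad\frac{h_K}{h_1}\le4mR.\tag{12}$$

*Lemma 3:* For all $x$ and $v$,

$$\tfrac{a^2}2v^TH^{-1}v\le\mathcal D_f(x+v,x)\le\tfrac12v^TH^{-1}v.$$

*Proof:* Since $f_i$ is constant along $V_{k(i)}$, we have $\mathcal D_{f_i}(x+v,x)\le\frac{L_i}2\|(I-P_{k(i)})v\|^2$. Averaging and using (12) gives the upper bound.

Put $1/\eta^{(K+1)}=0$. Distinct stepsizes differ by a factor of at least two, so (11) gives

$$\frac1m\sum_iB_i=\sum_k\Big(\frac1{\eta^{(k)}}-\frac1{\eta^{(k+1)}}\Big)\frac1m\sum_{i\in S_k}\eta_iB_i\succeq a^2\sum_kc_k(I-P_k).$$

With (2), this is the lower bound. ■

We now turn to the outer iteration. Let $\bar z_k=\frac1m\sum_iz_{i,k}$, and define

$$[\Pi z]_{i,k}=P_{k-1}\bar z_k,\qquad[\iota(x)]_{i,k}=d_kP_{k-1}H^{-1}x,\qquad Z=\iota(\mathbb R^n)\oplus\ker\Pi.$$

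The layers of $\iota(x)$ sum to $x$. Let $g_i$ be the gradient used by agent $i$ in $\mathcal G(z)$. Since $P_{k-1}g_i=0$ for $k>k(i)$, we have $\Pi\mathcal G(z)=\iota(H\frac1m\sum_ig_i)$. Thus $\mathcal G$ maps into $Z$. At $z=\iota(x)$, the layers omitted by agent $i$ lie in $\ker B_i$, so

$$\Pi\mathcal G(\iota(x))=\iota(H\nabla f(x)).\tag{13}$$

Working in the $H^{-1}$-norm would leave a factor $\sqrt R$ in the error bound. To remove it, we compress the large gaps between tiers. Set

$$\gamma=\frac{a^2}{8K},\qquad q_k=\sqrt{h_k/h_{k+1}},\qquad\tau_1=1,\qquad\tau_{k+1}=\tau_k\max\{\gamma,q_k\}.$$

By (12),

$$\Gamma:=1/\tau_K\le\min\{(32m\kappa)^{m-1},\ 2\sqrt{mR}\}.\tag{14}$$

Define the Euclidean norms

$$|x|^2=\sum_l\tau_l^2\|E_lx\|^2,\qquad\|z\|_\tau^2=\frac1m\sum_{i,k}\tau_k^2\|z_{i,k}\|^2,$$

$$\|\iota(x)+w\|_Z^2=|x|^2+\|w\|_\tau^2\quad(w\in\ker\Pi).$$

*Lemma 4:* On $(Z,\|\cdot\|_Z)$, the maps $\mathcal G$ and $\mathcal M$ satisfy the hypotheses of Lemma 1 with $C=C_1=\iota(\mathbb R^n)$ and $z^*=\iota(x^*)$. Moreover,

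$$\sum_k\|z_{i,k}\|\le m^2\Gamma\|z\|_Z\qquad\text{for all }z\in Z\text{ and all }i.\tag{15}$$

*Proof:* Cut the sequence $1,\dots,K$ after each $k$ with $q_k<\gamma$, and call the resulting intervals clusters. We have

$$\frac{\tau_{k+1}}{\tau_k}=\max\{\gamma,q_k\},\qquad\frac{\tau_kh_k}{\tau_{k+1}h_{k+1}}\le q_k.\tag{16}$$

Both ratios are at most $1$, and both are at most $\gamma$ at a cut. On a cluster $\mathcal I$, the product $\tau_k^2h_k$ is a constant $\omega_{\mathcal I}$.

*Norms.* Layer $k$ of $\iota(x)$ is $z_k=\sum_{l\ge k}(d_k/h_l)E_lx$. By (16), $\tau_k\|z_k\|\le|x|$, so $\|\iota(x)\|_\tau^2\le K|x|^2$. Conversely, $E_lx=\sum_{k\le l}E_lz_k$ and $\tau_l\le\tau_k$ for $k\le l$, so $|x|^2\le K\|\iota(x)\|_\tau^2$.

The projector $\Pi$ is orthogonal in both $\|\cdot\|_\tau$ and $\|\cdot\|_Z$. These norms therefore agree on $Z$ within a factor $\sqrt K$, and (15) follows by Cauchy–Schwarz. Lemma 2, applied to each layer, shows that $\mathcal M$ maps $Z$ to $Z$ and is a $\delta$-mixer.

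*Lipschitz constant.* For $k\le k(i)$, inequalities (12) and (16) give

$$\tau_k\|[\mathcal G(z)-\mathcal G(z')]_{i,k}\|\le\tau_kh_kL_i\sum_{j\le k(i)}\|z_{i,j}-z'_{i,j}\|\le m\sum_j\tau_j\|z_{i,j}-z'_{i,j}\|.$$

Hence $\mathcal G$ is $mK$-Lipschitz in $\|\cdot\|_\tau$. Its constant in $\|\cdot\|_Z$ is at most $mK^2\le\Lambda$.

*Condition (6).* Put $v=x-x^*$ and $E_{\mathcal I}=\sum_{l\in\mathcal I}E_l$, and define

$$\phi(\iota(x))=\sum_{\mathcal I}\omega_{\mathcal I}f(x^*+E_{\mathcal I}v).$$

By Lemma 3, this function is $1$-smooth and $a^2$-strongly convex in $|\cdot|$, with minimizer $x^*$. Its gradient in this inner product is

$$\iota\Big(\sum_{\mathcal I}HE_{\mathcal I}\nabla f(x^*+E_{\mathcal I}v)\Big).$$

Let $\iota(e)$ be the difference between (13) and this gradient. Agent $i$ contributes to $E_l\nabla f$ only if $k(i)\ge l$, and its gradient depends on $E_jv$ only if $k(i)\ge j$. For $l\in\mathcal I$, inequalities (12) and (16) therefore give

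$$\tau_l\|E_le\|\le\sum_{j\notin\mathcal I}\frac{\tau_lh_l}{h_{\max\{j,l\}}}\|E_jv\|\le\gamma\sum_j\tau_j\|E_jv\|.$$

The last step uses the fact that a cut separates $j$ from $l$. Thus $|e|\le\gamma K|v|=\frac{a^2}8|v|$. ■

*Theorem 1:* Under Assumptions 1 and 2, Algorithm 2 with $\kappa\ge\kappa_b$ and either averaging scheme of Section III satisfies

$$\max_i\|x_i-x^*\|\le648\,m^7\kappa^{3/2}\,\Gamma\,r_0\exp\Big(-\frac T{16\sqrt\kappa}\Big),\tag{17}$$

with $\Gamma$ bounded by (14). With $\kappa=\kappa_b$, it gives an $\varepsilon$-accurate output in

$$O\big(\Delta\,\kappa_b\log(m\kappa_b)\,\ell(\varepsilon)\big)\qquad\text{or}\qquad O\Big(\frac{\kappa_b\log^2(m\kappa_b)}{\sqrt{1-\rho}}\,\ell(\varepsilon)\Big)$$

rounds, using tree averaging or gossip with $\hat\rho=(1+\rho)/2$, respectively. Each agent evaluates $O(K\kappa_b\log(m\kappa_b)\ell(\varepsilon))$ gradients.

*Proof:* By (12), every block of $\mathcal G(0)$ has norm at most $mr_0$. Thus $\|\mathcal G(0)\|_Z\le m^2r_0$, and (7) gives $\|z^*\|_Z\le2a^{-2}m^2r_0$. Lemmas 1 and 4 yield

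$$\|u_T-z^*\|_Z+\|y_T\|_Z\le81\,m^5a^{-3}r_0\,e^{-aT/8}.\tag{18}$$

The layers of $z^*$ sum to $x^*$, so (15) gives (17). By (14), $T=O(\sqrt{\kappa_b}\,\ell(\varepsilon))$ suffices. The counts follow from $T_{\rm in}=O(\sqrt{\kappa_b}\log(m\kappa_b))$. ■

Since $\ell(\varepsilon)\le\log(1/\varepsilon)+m\log(m\kappa_b)$ and $K\le m$, all these costs remain bounded as the ratios between the agents' scales tend to infinity.

### B. A Matching Lower Bound

We use the linear-span model of [7]. Every agent starts with the zero vector. Between rounds, it may compute any number of linear combinations of the vectors it holds, and gradients or proximal points of its own objective at those vectors. In a round, it may send all of them to its neighbors. Scalar coefficients may depend on the instance in any way. Algorithm 2 belongs to this model.

*Theorem 2:* Fix a connected graph with $m\ge3$. Let $\kappa\ge48$, $\kappa'\ge2\kappa$, and $0<\varepsilon\le10^{-3}$. There is a quadratic instance of Assumption 2, with three active agents, $\kappa_b\le\kappa$, and $\kappa_g\le\kappa'$, on which every linear-span method needs

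$$\Omega\big(\Delta\min\{\kappa,\sqrt{\kappa'}\}\log(1/\varepsilon)\big)$$

rounds to produce an $\varepsilon$-accurate output. The dimension depends on $\kappa$, $\kappa'$, and $\varepsilon$.

*Proof:* Set

$$s=\lfloor\sqrt{\kappa/12}\rfloor,\qquad N=\min\big\{s,\lfloor\sqrt{\kappa'/5}\,/s\rfloor\big\},\qquad j=\Big\lfloor\frac s8\ln\frac1{4\varepsilon}\Big\rfloor.$$

Then $2\le N\le s$, $j\ge1$, and $Ns=\Omega(\min\{\kappa,\sqrt{\kappa'}\})$.

*Construction.* Divide $n=(j+1)(N+1)$ coordinates into consecutive blocks of length $N+1$. Give mass $M_q=N$ to the first and last coordinate of each block, and $M_q=1$ to the others. Write $\psi_q=x_q/\sqrt{M_q}$, and put $\psi_0=1$.

Edge $e\in\{0,\dots,n-1\}$ joins $e$ and $e+1$. It is a *link* if $N+1$ divides $e$, and *inner* otherwise. Its weight $w_e$ is $N$ for links and $N^2$ for inner edges.

Choose agents $1$ and $2$ at distance $\Delta$, and any other agent $3$. They own the odd inner edges, the even inner edges, and the links, respectively. Define

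$$f_i(x)=\frac12\sum_{e\text{ owned by }i}w_e(\psi_e-\psi_{e+1})^2,\qquad i=1,2,3,$$

and add $\|x\|^2/(2s^2)$ to $f_3$. All other objectives vanish. Take $B_i=\nabla^2f_i$ and $L_i=\|B_i\|$.

*Conditioning.* The edges of any one agent are disjoint. Thus the nonzero eigenvalues of $B_1$ and $B_2$ lie in $[N^2,2N^2]$, while $B_3\succeq s^{-2}I$ and $1\le L_3\le3$. It follows that

$$\kappa_g\le(4N^2+3)s^2\le5N^2s^2\le\kappa'.$$

In (3), the sets $\{1\}$ and $\{2\}$ contribute at most $2$, and sets containing $3$ contribute at most $9s^2$. For $\{1,2\}$, let $x$ be orthogonal to $\ker(B_1+B_2)$. Then $\sum M_q\psi_q=0$ on every block, so zero lies between the extreme values of $\psi$ there. A block has $N$ inner edges and mass at most $3N$. By Cauchy–Schwarz,

$$\|x\|^2\le3N^2\sum_{e\text{ inner}}(\psi_e-\psi_{e+1})^2\le6N^2x^T(B_1/L_1+B_2/L_2)x.$$

Hence $\kappa_b\le12s^2\le\kappa$.

*The minimizer decays slowly.* Let $Y_q$ be the minimum of

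$$\sum_{e\ge q}w_e(\psi_e-\psi_{e+1})^2+s^{-2}\sum_{r\ge q}M_r\psi_r^2\qquad\text{subject to }\psi_q=1.$$

Test this with the value $\max\{0,1-p/s\}$ on the $p$th block after the block of $q$, for $p\ge0$. The links contribute at most $N/s$ and the masses at most $3N/s$. Thus $Y_q\le4N/s$.

Minimizing $f$ over the coordinates after $e$ gives

$$\psi^*_{e+1}=\frac{\psi_e^*}{1+Y_{e+1}/w_e}.$$

In particular, $\psi_1^*\ge1/3$. The sum of $1/w_e$ over any $N+1$ consecutive edges is $2/N$, so $\psi^*_{q+N+1}\ge e^{-8/s}\psi_q^*$. Since $r_0=\sqrt N/L_3\le\sqrt N$, the first coordinate of the last block satisfies

$$x^*_{j(N+1)+1}\ge\tfrac13\sqrt N\,e^{-8j/s}>\varepsilon r_0.\tag{19}$$

*Information travels slowly.* Let $U_e$ be the span of the first $e$ coordinate vectors. The local operations of every agent other than the owner of edge $e$ preserve $U_e$. The first vector outside $U_e$ is therefore created by that owner, say after $t_e$ rounds.

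The owner of edge $e+1$ stays in $U_e$ until it receives a vector outside $U_e$. Hence $t_{e+1}-t_e$ is at least the distance between the two owners. This distance is $\Delta$ for each of the $N-1$ pairs of consecutive inner edges in a block.

The coordinate in (19) is thus zero in all held vectors until $j(N-1)\Delta$ rounds have passed. This is the claimed bound. ■

*Corollary 1:* Fix the graph, $\kappa$, and $\kappa'$ as in Theorem 2, and consider all instances of Assumption 2 with $\kappa_b\le\kappa$ and $\kappa_g\le\kappa'$. For sufficiently small $\varepsilon$, the optimal worst-case round complexity of linear-span methods lies between

$$\Omega\big(\Delta\min\{\kappa,\sqrt{\kappa'}\}\log\tfrac1\varepsilon\big)\quad\text{and}\quad O\big(\Delta\min\{\kappa\log(m\kappa),\sqrt{\kappa'}\}\log\tfrac1\varepsilon\big).$$

*Proof:* The lower bound is Theorem 2. For the upper bound, use the better of Algorithm 2 and Nesterov's method [15], both with tree averaging. By (17) with $T=0$, the initial distance $\|x^*\|$ is at most $r_0$ times a function of $m$ and $\kappa$. Both transients are therefore absorbed for small $\varepsilon$. ■

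### C. Automated Stepsizes

The estimates $\hat L_i$ may never reach $L_i$. We handle this with two facts. The residual certifies every run. Moreover, a run that does not change the stepsizes is indistinguishable from a run on objectives for which those stepsizes are valid.

*Lemma 5:* Fix the tiers, $\mathcal G$, and $Z$ as in Theorem 1. Let $\sigma$ be the residual of a pair $(u,y)\in Z\times Z$.

(i) We have $\sigma\le2m^2\Gamma(\|u-z^*\|_Z+\|y\|_Z)$.

(ii) If $\Pi y=\theta\,\Pi\mathcal G(u)$ for some $\theta\ge1$, then $\max_i\|\sum_ku_{i,k}-x^*\|\le(m\kappa)^{O(1)}\Gamma\sigma$.

*Proof:* The layers of $z^*$ are in consensus, and $\nabla f_i(z^*_{i,k})=\nabla f_i(0)$ for $k>k(i)$. Part (i) then follows from (15) and $\eta_iL_i\le1$.

For (ii), connectivity gives $\|u_{i,k}-\bar u_k\|\le m\sigma$. Thus $\eta_i\|\nabla f_i(\bar u_k)-\nabla f_i(0)\|\le2m\sigma$ for $k\ge2$ and $i\in S_{k-1}$. With $v=(I-P_{k-1})\bar u_k$, inequalities (2) and (11) give

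$$2a^2\|v\|^2\le\frac1{|S_{k-1}|}\sum_{i\in S_{k-1}}\eta_i\langle\nabla f_i(\bar u_k)-\nabla f_i(0),v\rangle\le2m\sigma\|v\|.$$

Every block of $u^\perp$ therefore has norm at most $2m\sigma/a^2$. Also,

$$\|\Pi\mathcal G(\Pi u)\|_Z\le\|y\|_Z+\Lambda\|u^\perp\|_Z\le(m\kappa)^{O(1)}\sigma.$$

Apply (7) to $\Pi u$, and then (15). ■

*Lemma 6:* Let $i$ be active. Whenever $\hat L_i$ is defined, $L_i/\kappa_b\le\hat L_i\le L_i$. Moreover, there is a $6\hat L_i$-smooth function $\hat f_i$ that satisfies (2) with $\hat B_i=\frac{\hat L_i}{2L_i}B_i$ and has the same gradient as $f_i$ at all points evaluated so far.

*Proof:* Smoothness and strong convexity on the range of $B_i$ place every ratio (4) in $[\lambda^+(B_i),L_i]$. Taking $S=\{i\}$ in (3) gives $\lambda^+(B_i)\ge L_i/\kappa_b$.

We use the interpolation theorem of [18]: finitely many triples $(p,G_p,F_p)$ are the points, gradients, and values of an $L$-smooth convex function if and only if

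$$F_p-F_q-\langle G_q,p-q\rangle\ge\frac{\|G_p-G_q\|^2}{2L}\qquad\text{for all }p,q.$$

Let $g(x)=f_i(x)-\frac12x^T\hat B_ix$. For evaluated points $p,q$, put $v=p-q$ and $\mathcal D=\mathcal D_{f_i}(p,q)$. Then $v^T\hat B_iv\le\mathcal D$ and $\|\hat B_i\|\le\hat L_i/2$. Hence $\mathcal D_g(p,q)\ge\mathcal D/2$, and

$$\|\nabla g(p)-\nabla g(q)\|^2\le4\hat L_i\mathcal D+2\|\hat B_iv\|^2\le5\hat L_i\mathcal D\le10\hat L_i\mathcal D_g(p,q).$$

Let $Q$ project onto the range of $B_i$. The same inequalities hold at the points $Qp$, since $g=g\circ Q$. Thus a $5\hat L_i$-smooth convex function $\hat g$ interpolates $g$ at these points. Take $\hat f_i(x)=\hat g(Qx)+\frac12x^T\hat B_ix$. ■

*Theorem 3:* Suppose that Assumptions 1 and 2 hold, and that the agents have distinct labels and can evaluate their own function values. With probability one, the stepsizes in Algorithm 3 change in at most $U=m\log_2(2\kappa_b)$ epochs. For every $\varepsilon\in(0,1)$, the stored output is $\varepsilon$-accurate from round

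$$\min\{t_0+b_\varepsilon,\ (1+U)b_\varepsilon\}$$

onward, where

$$b_\varepsilon=O\Big(\frac{\kappa_b\,\ell(\varepsilon)}{\sqrt{1-\rho}}\log^4(m\kappa_b)\log^2\frac2{1-\rho}\Big).$$

The finite time $t_0$ depends on the instance and the random points, but not on $\varepsilon$.

*Proof:* With probability one, $\xi_i\notin\ker B_i$ for all active agents, so the active set is identified correctly. Each $\hat L_i$ is nondecreasing and stays in $[L_i/\kappa_b,L_i]$. This gives the bound $U$. Call an epoch *quiet* if it changes no stepsize.

*Every run is certified.* Choose a power of two $\theta\in[\kappa_b,2\kappa_b)$. In any epoch, the numbers $L_i'=\theta/\eta_i$ lie in $[6L_i,24\kappa_bL_i]$, so they are valid Lipschitz constants. For them, the balanced condition number is at most $24\kappa_b^2$ and the scale ratio is at most $4\kappa_bR$.

These constants define the same tiers and the same space $Z$ as the run. Their stepsizes and outer field are those of the run divided by $\theta$. By Lemma 2 and (5), the final state of the run meets the hypothesis of Lemma 5(ii) for the constants $L_i'$, whatever $j$ and $l$ are. Thus every run has error at most $F$ times its residual, where

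$$\log F=O\big(\min\{m\log(m\kappa_b),\log(m\kappa_bR)\}\big).\tag{20}$$

*A quiet epoch contains a fast run.* Take the functions $\hat f_i$ of Lemma 6 at the end of a quiet epoch, with Lipschitz constants $6\hat L_i$. Their balanced condition number is $12\kappa_b$. Their scale ratio is at most $\kappa_bR$, and their initial scale is at most $\kappa_br_0$.

Since the epoch is quiet, its stepsizes are those prescribed by Algorithm 2 for the $\hat f_i$. All runs and residuals in the epoch are unchanged if each $f_i$ is replaced by $\hat f_i$.

Consider the smallest positive $j,l$ with $2^j\ge12\kappa_b$ and $2^{-l}\le1-\rho$. Apply (18) and Lemma 5(i) to the $\hat f_i$. The residual of this run is at most

$$F'r_0\exp\big(-T/(16\sqrt{24\kappa_b})\big),$$

where $F'$ also satisfies (20). It is at most $\varepsilon r_0/F$ once $T$ exceeds a threshold of order $\sqrt{\kappa_b}\,\ell(\varepsilon)$. This happens when $b$ exceeds a threshold $b^*\ge\Delta$ of the order stated for $b_\varepsilon$. From then on, the stored output has no larger residual and is $\varepsilon$-accurate.

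*Counting rounds.* The initialization takes $O(\Delta)$ rounds, and an epoch takes $O(b)$ rounds because $\sum_{j,l}(jl)^{-2}<3$. Up to the first quiet epoch with $b\ge b^*$, all budgets are at most $2b^*$. The quiet epochs among these take $O(b^*)$ rounds in total, and there are at most $U$ others. This proves the second bound.

For the first bound, let $t_0$ be the end of the first epoch after the last stepsize change. That epoch and all later ones are quiet. ■

## V. EXAMPLES

The following examples are analytical. We report no numerical experiments.

### A. Regression with Unequal Scales

For $i<m$, let $f_i(x)=w_ig_i(A_ix)$, where $g_i$ is $1$-strongly convex and $\chi$-smooth. Let $f_m(x)=\frac{w_m}2\|x\|^2$. Suppose that the stacked matrix $A$ has fewer rows than columns and satisfies $\alpha_1I\preceq AA^T\preceq\alpha_2I$ with $\alpha_1>0$.

Take $B_i=w_iA_i^TA_i$ and $L_i=w_i\chi\alpha_2$ for $i<m$, and $B_m=w_mI$ and $L_m=w_m$. Eigenvalue interlacing gives

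$$\kappa_b\le m\chi\alpha_2/\alpha_1\quad\text{for all positive weights},\qquad\text{whereas}\qquad\kappa_g\ge\alpha_1\max_{i<m}w_i/w_m.$$

The bound of Theorem 1 is therefore uniform over all data weights and all regularization strengths.

If every agent has its own regularizer, it should treat its loss and its regularizer as two virtual agents. The matrix $W\otimes\frac12\mathbf 1_2\mathbf 1_2^T$ has the same $\rho$. This separation matters: when every $B_i$ equals $\mu_iI$, we have $\kappa_g\le\kappa_b$, and Theorem 1 offers no gain.

### B. Comparison with Centralized Methods

Take a worst-case quadratic with spectrum in $[1,2^m]$. Linear-span methods that see only $\nabla f$ need $\Omega(2^{m/2}\log(1/\varepsilon))$ gradients to reduce the distance to $x^*$ by a small factor $\varepsilon$ [15].

Split the spectrum into $m$ dyadic intervals, and give each agent the corresponding part of the quadratic. Then $\kappa_b\le2m$ and $r_0\le\|x^*\|$, so Algorithm 2 needs only $\mathrm{poly}(m)\log(1/\varepsilon)$ local gradients in total. For orthogonal terms such as these, the gain from separate access was noted in [9]. Theorem 1 shows that the polynomial bound needs no orthogonality, as long as $\kappa_b$ is polynomial in $m$.

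## VI. CONCLUSION

Under Assumption 2, local stepsizes can remove the agents' scales from the complexity of exact distributed optimization. For linear-span methods, in the range of Theorem 2, the optimal dependence on conditioning is $\min\{\sqrt{\kappa_g},\kappa_b\}$ up to a logarithm. The rate governed by $\kappa_b$ can also be reached without tuning, up to further logarithmic factors.

The analysis assumes exact gradients and exactly flat directions, and $\kappa_b$ is large when the agents' subspaces are nearly but not exactly dependent. Messages carry up to $K$ vectors, and Algorithm 3 stores the points it has evaluated. We do not know whether the message size or the transient in $\ell(\varepsilon)$ is optimal.
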